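# Complexity of the P-Matrix Linear Complementarity Problem in Terms of Off-Diagonal Pivot Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the cost of solving a linear complementarity problem exactly when its $n\times n$ matrix $M$ is a P-matrix. Let $\chi$ be the maximum of 1 and the $\infty$-norms of the blocks $M_{\alpha\alpha}^{-1}M_{\alpha\bar\alpha}$. In the real-number model, a randomized path-following algorithm finds the solution in an expected number of

$$\mathcal O(n^6\chi^2\log^2(2\chi))$$

operations. If $M$ is symmetric and positive definite, a deterministic algorithm needs a number of operations polynomial in $n$ and $\log\chi$. Neither bound involves the vector $q$, the eigenvalues or handicap of $M$, or the length of the data. As a consequence, separable convex quadratic programs with integer data can be solved with a number of operations polynomial in the size of the constraint matrix alone. This extends the theorem of Tardos from linear to separable convex quadratic objectives.

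**Key Words.** Linear complementarity, P-matrices, principal pivotal transforms, path-following methods, strongly polynomial algorithms.

## 1. Introduction

Given a P-matrix $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the problem LCP$(q,M)$ asks for the unique pair $(x,y)$ with

$$y=Mx+q,\qquad x\ge0,\qquad y\ge 0,\qquad x^Ty=0. \tag{1}$$

For an index set $\alpha$ with complement $\bar\alpha$, the principal pivotal transform of $M$ is

$$\mathscr P_\alpha(M)=\begin{bmatrix}M_{\alpha\alpha}^{-1}&-M_{\alpha\alpha}^{-1}M_{\alpha\bar\alpha}\\ M_{\bar\alpha\alpha}M_{\alpha\alpha}^{-1}&M/M_{\alpha\alpha}\end{bmatrix}, \tag{2}$$

where $M/M_{\alpha\alpha}$ is the Schur complement. Throughout, $\|\cdot\|$ is the $\infty$-norm.

Burke and Xu (Ref. 1) proved that a noninterior path-following method reaches accuracy $\epsilon$ in $\mathcal O([1+1/l(M)]^2\log(\|q\|/\epsilon))$ Newton steps. Here,

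$$l(M)=\min_\alpha l_0(\mathscr P_\alpha(M)),\qquad l_0(N)=\min_{\|v\|=1}\max_i v_i(Nv)_i,$$

and $l_0$ is the constant of Mathias and Pang (Ref. 2). For symmetric positive-definite $M$, they estimated the diagonal blocks of (2) and obtained a bound in terms of $n$ and the extreme eigenvalues. Their work raises the question of which features of the transforms (2) determine the difficulty of (1).

We show that no information on the diagonal blocks is needed. Define

$$\chi(M)=\max\{1,\ \max_\alpha\|M_{\alpha\alpha}^{-1}M_{\alpha\bar\alpha}\|\}. \tag{3}$$

Then $\chi(M^{-1})$ is the corresponding quantity for the other off-diagonal block. Both are at most $1/l(M)$, and both can stay bounded while $l(M)\to0$. An *operation* is an arithmetic operation or a comparison of real numbers. Our results are as follows.

(a) For every P-matrix, (1) can be solved exactly in an expected number of $\mathcal O(n^6\chi^2\log^2(2\chi))$ operations, where $\chi=\min\{\chi(M),\chi(M^{-1})\}$. The algorithm draws uniform random numbers from $[0,1]$ (Theorem 4.1).

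(b) If $M$ is positive definite, symmetric or not, (1) can be solved deterministically with a number of operations polynomial in $n$ and $\log\max\{\chi(M),\chi(M^{-1})\}$. In the symmetric case, $\log\chi(M)$ suffices (Theorem 5.1).

(c) For integer data, a separable convex quadratic function can be minimized over $\{z:Az=b,\ z\ge0\}$ with a number of operations polynomial in the size of $A$ alone, on numbers of polynomial length (Theorem 6.1).

The best general bounds known to us for (1) depend on the handicap $\kappa$ of $M$ and on the length of the data. The dependence on $\kappa$ is linear in Ref. 3 and was recently reduced to a square root by Ma, Végh, and Vladu (Ref. 4). E.-Nagy and Végh (Ref. 5) replace $\kappa$ by its best value under diagonal scaling. These results do not yield (a), even with a factor for the length of the data, since that best value is unbounded on matrices with $\chi(M)=2$ (Example 2.1). A polynomial bound for a smoothing Newton method has been obtained for symmetric cone programming (Ref. 6); it depends on the accuracy. Strongly polynomial pivoting methods are known under structural assumptions such as generalized diagonal dominance (Refs. 7–8).

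Tardos (Ref. 9) proved (c) for linear objectives; see Refs. 10–11 for real data. The quadratic extension of Granot and Skorin-Kapov (Ref. 12) depends also on the size of the quadratic coefficients. The separable algorithm of Hochbaum and Shanthikumar (Ref. 13) depends on the accuracy and the right-hand side. Hochbaum (Ref. 14) asked for strongly polynomial algorithms in the separable quadratic case, and Végh (Ref. 15) gave one for single-commodity flows. Result (c) covers every matrix with entries $0,\pm1$, and hence multicommodity flows. A strongly polynomial algorithm for general linear programming is announced in Ref. 16. We do not use it, and we know of no extension of it to quadratic objectives.

Our proofs borrow variable fixing from Ref. 9, the use of approximate solvers at successive scales from Ref. 11, and parametric search from Megiddo (Ref. 17). Counting the breakpoints of a random parametric path is familiar from shadow simplex methods (Ref. 18).

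Two limitations should be noted. Since $\chi(M)$ can be exponentially large, we do not obtain a polynomial algorithm for all P-matrices. Also, our bounds concern new algorithms, whose dependence on $n$ is worse than that of the smoothing method in Ref. 1.

Section 2 contains the error bounds. Section 3 reduces (1) to a problem on an approximate unit cube. That problem is solved for P-matrices in Section 4 and for positive-definite matrices in Section 5. Quadratic programs are treated in Section 6.

## 2. Error Bounds

Inverses, principal submatrices, Schur complements, and principal pivotal transforms of P-matrices are P-matrices (Ref. 19). By (3), $\chi(M)$ is the least $\chi\ge1$ such that, for all $\alpha$ and $v$,

$$(Mv)_\alpha=0\quad\Longrightarrow\quad\|v\|\le\chi\|v_{\bar\alpha}\|. \tag{4}$$

Write $\bar\chi(M)=\max\{\chi(M),\chi(M^{-1})\}$.

**Lemma 2.1.** Let $M$ be a P-matrix.

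(i) Neither $\chi$ nor $\bar\chi$ increases on passing to a principal submatrix, a Schur complement, or a positive multiple of $M$.

(ii) $\chi(M^{-1})=\max\{1,\max_\alpha\|M_{\bar\alpha\alpha}M_{\alpha\alpha}^{-1}\|\}$. In particular, $\bar\chi(M)\le n\chi(M)$ if $M$ is symmetric.

(iii) $\bar\chi(M)\le1/l(M)$.

**Proof.** (i) For a principal submatrix, extend $v$ by zeros and use (4). For $M/M_{SS}$, extend $v$ so that $(Mv)_S=0$ and use (4) with $S\cup\alpha$. Positive multiples leave (3) unchanged. The claim for $\bar\chi$ follows because inversion interchanges principal submatrices and Schur complements.

(ii) The condition $(M^{-1}w)_{\bar\alpha}=0$ is equivalent to $w_{\bar\alpha}=M_{\bar\alpha\alpha}M_{\alpha\alpha}^{-1}w_\alpha$.

(iii) We have $\|Nv\|\ge l_0(N)\|v\|$, and $\mathscr P_\alpha(M)$ is the inverse of $\mathscr P_{\bar\alpha}(M)$. Hence, $\|\mathscr P_\alpha(M)\|\le1/l(M)$ for all $\alpha$. In particular, $1\le\|M\|\|M^{-1}\|\le l(M)^{-2}$. □

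**Lemma 2.2.** Let $M$ be a P-matrix and $\delta\ge0$. Suppose that $v_i(Mv)_i\le0$ whenever $|v_i|>\delta$. Then $\|v\|\le\chi(M)\delta$.

**Proof.** Let $\alpha=\{i:|v_i|>\delta\}$. For some $\theta\in[0,1]^\alpha$, the vector $v$ solves the system

$$\theta_iw_i+(1-\theta_i)(Mw)_i=0\quad(i\in\alpha),\qquad w_{\bar\alpha}=v_{\bar\alpha}.$$

The determinant of this system and the numerators in Cramer's rule are affine in each $\theta_i$. At a vertex of $[0,1]^\alpha$, the determinant is a principal minor of $M$, and so is positive. Therefore, $v$ is a convex combination of the solutions at the vertices.

At a vertex, put $\beta=\{i\in\alpha:\theta_i=0\}$. The solution there has $(Mw)_\beta=0$ and $\|w_{\bar\beta}\|\le\delta$, so (4) applies. □

This convexity argument is well known for weighted least squares (Ref. 20).

**Remark 2.1.** By Lemma 2.2 and (4), $\chi(M)$ is the least $\chi$ such that every $v\ne0$ has an index $i$ with

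$$v_i(Mv)_i>0,\qquad |v_i|\ge\|v\|/\chi.$$

Thus, $l_0(M)$ measures how large a positive product must be, while $\chi(M)$ records only where one must occur.

Let $a\le u$ be bounds, with $a_i=-\infty$ and $u_i=+\infty$ allowed. The *box problem* BP$(q,M,a,u)$ asks for $x$ such that, with $y=Mx+q$,

$$a\le x\le u,\qquad y_i>0\Rightarrow x_i=a_i,\qquad y_i<0\Rightarrow x_i=u_i. \tag{5}$$

For a P-matrix, it has exactly one solution (Ref. 21, Section 3.5).

**Corollary 2.1.** Let $M$ be a P-matrix, and let $x$ solve BP$(q,M,a,u)$.

(i) If $x'$ solves BP$(q,M,a',u')$, where each finite bound has moved by at most $\delta$ and the infinite bounds are unchanged, then $\|x-x'\|\le\chi(M)\delta$.

(ii) If $a\le0\le u$, then $\|Mx\|\le\chi(M^{-1})\|q\|$.

**Proof.** (i) If $x_i-x_i'>\delta$, then $x_i>a_i$ and $x_i'<u_i'$, so $y_i\le0\le y_i'$. The case $x_i'-x_i>\delta$ is symmetric. Apply Lemma 2.2 to $x-x'$.

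(ii) Here, $x_iy_i\le0$ for all $i$. Let $w=Mx=y-q$. If $|w_i|>\|q\|$, then $w_i$ and $y_i$ have the same sign, so $w_i(M^{-1}w)_i\le0$. Apply Lemma 2.2 to $M^{-1}$. □

**Example 2.1.** The handicap of a matrix $N$ is the least $\kappa\ge0$ such that, for every $v$, the sum of the products $v_i(Nv)_i$ is nonnegative once its positive terms are multiplied by $1+4\kappa$. For $\omega>0$, let

$$M=\begin{bmatrix}1&1&-1\\-1&1&0\\-1&-1&1+\omega\end{bmatrix}.$$

Its principal minors are $1,1,1+\omega,2,\omega,1+\omega,2\omega$. Checking the six nontrivial sets $\alpha$ gives $\chi(M)=2$.

For $v=(1,-2,0)$ and $v=(2,1,3/(1+\omega))$, the products $v_i(Mv)_i$ are $(-1,6,0)$ and $(6\omega/(1+\omega),-1,0)$, respectively. Positive row and column scalings multiply the $i$th product by some $r_i>0$. The handicap of any scaled matrix therefore satisfies

$$6(1+4\kappa)r_2\ge r_1,\qquad 6\omega(1+4\kappa)r_1\ge r_2,$$

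and so $1+4\kappa\ge1/(6\sqrt\omega)$.

## 3. Reduction to an Approximate Cube

A small error in $q$ can move the solution far, even when $\chi(M)=1$. By Corollary 2.1, a small error in the bounds cannot. We therefore allow errors in the bounds only.

Call $x$ an *$\eta$-solution* for $(q,M)$ if, with $y=Mx+q$ and for all $i$,

$$-\eta\le x_i\le1+\eta,\qquad y_i>0\Rightarrow x_i\le\eta,\qquad y_i<0\Rightarrow x_i\ge1-\eta. \tag{6}$$

Fix an integer $\chi\ge\chi(M)$ and put

$$\eta=1/(8\chi). \tag{7}$$

**Lemma 3.1.** Suppose that the solution $x^*$ of (1) is nonzero, and let $\tau^*=1/(2\|x^*\|)$. Let $\tau>0$, let $x$ be an $\eta$-solution for $(\tau q,M)$, and put $y=Mx+\tau q$.

(i) If $y$ has a negative component, then $\tau>\tau^*$.

(ii) If $y\ge0$ and $\max_ix_i\le1/8$, then $\tau<\tau^*$.

(iii) If $y\ge0$ and $x_i>1/8$, then $x_i^*>0$.

**Proof.** Set $a_i=x_i$ if $y_i>0$, and $a_i=-\eta$ otherwise. Set $u_i=x_i$ if $y_i<0$, and $u_i=1+\eta$ otherwise. Then $x$ solves BP$(\tau q,M,a,u)$, with $\|a\|\le\eta$ and $u_i\ge7/8$.

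Let $x'$ solve BP$(\tau q,M,a,\infty)$. Since $\tau x^*$ solves BP$(\tau q,M,0,\infty)$, Corollary 2.1 gives

$$\|x'-\tau x^*\|\le1/8.$$

If $y\ge0$, then $x=x'$, which proves (ii) and (iii). If $\tau\le\tau^*$, then $x_i'\le5/8<u_i$ for all $i$. In that case, $x'$ also solves BP$(\tau q,M,a,u)$, so $x=x'$ and $y\ge0$. This proves (i). □

One $\eta$-solution at the scale $\tau^*$ thus identifies a positive variable. The scale is unknown, and the cost of finding it by bisection would depend on the data. We use parametric search instead.

A procedure with input $(q,M)$ is called *linear* if its numbers are of two kinds. *Constants* are computed from $M$, from $\chi$, from random numbers, and from the outcomes of earlier tests. All other numbers are obtained from the components of $q$ and from constants by addition and by multiplication by constants. They affect the course of the computation only through tests of their signs, which we call *sign tests*.

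**Theorem 3.1.** Suppose that a linear procedure computes an $\eta$-solution for $M$ and for each of its Schur complements, with an arbitrary vector. Suppose that it uses at most $T\ge n^2$ operations, of which at most $c\ge n$ are sign tests. Then (1) can be solved with $\mathcal O(ncT)$ operations. The same holds in expectation for a randomized procedure that is correct with probability one and satisfies these bounds in expectation on each input.

**Proof.** If $q\ge0$, then $x^*=0$. Otherwise, we find an index with $x_i^*>0$.

Let Test$(\tau)$ run the procedure on $(\tau q,M)$ and determine which case of Lemma 3.1 holds. It either produces such an index or tells us whether $\tau>\tau^*$ or $\tau<\tau^*$. At $\tau=\tau^*$, it must produce an index.

We simulate Test$(\tau^*)$ without knowing $\tau^*$. Every nonconstant number has the form $\lambda+\mu\tau^*$ with known $\lambda,\mu$, and we store this pair. Its sign is evident unless $\mu\ne0$ and $\tau_0=-\lambda/\mu>0$. In that case, we run Test$(\tau_0)$ with fresh random numbers. If it produces an index, we stop. If not, it determines the sign, and the simulation continues. A simulation that reaches its end produces an index.

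Since $\tau^*$ does not depend on the random numbers of the simulated run, that run has $\mathcal O(c)$ sign tests in expectation. Conditionally on the past, each auxiliary test has expected cost $\mathcal O(T)$. So the index $i$ costs $\mathcal O(cT)$ operations.

Now $y_i^*=0$, and we use this equation to eliminate $x_i$. The remaining components of $x^*$ solve a problem of the form (1) with the matrix $M/M_{ii}$. By Lemma 2.1, the same $\chi$ is valid for it. After at most $n$ eliminations, back substitution gives $x^*$. □

## 4. Complexity Bound for P-Matrices

We grow the cube from a random point. For $\xi\in[0,1]^n$ and $0<s\le1$, put

$$a_i(s)=s\xi_i,\qquad u_i(s)=s\xi_i+1-s. \tag{8}$$

Let $x(s)$ solve BP$(q,M,a(s),u(s))$. Then $x(1)=\xi$, whatever $q$ may be, and $x(\eta)$ is an $\eta$-solution.

A *status* declares each index to be lower, upper, or basic. It defines a candidate point by $x_i=a_i(s)$, $x_i=u_i(s)$, or $y_i=0$, respectively. Its *slacks* are $y_i$ for a lower index, $-y_i$ for an upper index, and both $x_i-a_i(s)$ and $u_i(s)-x_i$ for a basic index. The status is *valid* at $s$ if all its slacks are nonnegative. In that case, the candidate equals $x(s)$.

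Each slack is affine in $s$. Its slope does not depend on $q$, and its intercept is affine in $q$.

**Algorithm 4.1.**

Step 0. Initialization. Draw $\xi$ uniformly from $[0,1]^n$. Declare $i$ lower if $(M\xi+q)_i>0$, and upper otherwise.

Step 1. Ratio Test. Among the slacks of positive slope, find one with the largest root $s$. If there is none, or if $s\le\eta$, return the candidate at $\eta$.

Step 2. Pivot. Let $i$ be the index of that slack. If $i$ is basic, make it lower or upper according to the bound reached. Otherwise, make it basic. Go to Step 1.

This is a linear procedure. If $\mathscr P_\alpha(M)$ is maintained for the basic set $\alpha$, an iteration takes $\mathcal O(n^2)$ operations and $\mathcal O(n)$ sign tests.

**Lemma 4.1.** Let $M$ be a P-matrix and $\chi\ge\chi(M)$. For every $q$, Algorithm 4.1 returns $x(\eta)$ with probability one. Its expected number of pivots is at most

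$$2n(\chi+1)\log(1/\eta). \tag{9}$$

**Proof.** We first exclude degeneracy. Fix a status with basic set $\alpha$, and write $z=s\xi$. For fixed $s$, the affine map

$$z\mapsto(x_\alpha-z_\alpha,\ y_{\bar\alpha})$$

is a bijection. Indeed, an increment in the kernel of its linear part has $\Delta x=\Delta z$ and $M\Delta x=0$.

Hence, two slacks with different indices vanish together only on an affine subspace of dimension $n-1$ in the space of pairs $(z,s)$. The image of its part with $s>0$ under $(z,s)\mapsto z/s$ has measure zero. The two slacks of a basic index cannot vanish together for $s<1$. Also, with probability one, no slack vanishes at $s=1$.

There are finitely many statuses. So, with probability one, the initial status is valid just below $s=1$, and exactly one slack vanishes at each root $s_0$ used for a pivot.

The path $x(s)$ is continuous by Corollary 2.1. Near $s_0$, every index other than the pivot index $i$ therefore keeps its status, and $x_i$ stays away from its opposite bound. Just below $s_0$, the old status is invalid, so the new one is valid. Thus, the algorithm traces $x(s)$, and its pivots occur at strictly decreasing values of $s$.

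To count the pivots on $i$, let $f_i(s)$ be the $i$th component of the solution of the box problem in which the bounds on $x_i$ are removed. This function does not depend on $\xi_i$. The other bounds move at speed at most 1, so Corollary 2.1 shows that $f_i$ is Lipschitz with constant $\chi$.

At a pivot on $i$, we have $y_i=0$. Then $x(s)$ also solves the problem without bounds on $x_i$. Consequently, $f_i(s)$ equals $a_i(s)$ or $u_i(s)$; that is,

$$f_i(s)/s=\xi_i\qquad\text{or}\qquad(1-f_i(s))/s=1-\xi_i. \tag{10}$$

Condition on all $\xi_j$ with $j\ne i$, and let $g$ be either left-hand side in (10). It is Lipschitz on $[\eta,1]$. At almost every $s$ with $g(s)\in[0,1]$, we have $|g'(s)|\le(\chi+1)/s$. The one-dimensional area formula gives

$$\int_0^1\#\{s\in[\eta,1]:g(s)=t\}\,dt=\int_{\{s\in[\eta,1]:\,0\le g(s)\le1\}}|g'(s)|\,ds\le(\chi+1)\log(1/\eta).$$

Both right-hand sides in (10) are uniform on $[0,1]$. Summing over the two equations and over $i$ yields (9). □

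**Theorem 4.1.** Let $M$ be a P-matrix, and let $\chi=\min\{\chi(M),\chi(M^{-1})\}$. In the real-number model with uniform random numbers, LCP$(q,M)$ can be solved exactly, for every $q$, in an expected number of

$$\mathcal O(n^6\chi^2\log^2(2\chi)) \tag{11}$$

operations. The value of $\chi$ need not be known.

**Proof.** First suppose that an integer $\chi\ge\chi(M)$ is given. By Lemmas 2.1 and 4.1, Theorem 3.1 applies with

$$T=\mathcal O(n^3\chi\log(8\chi)),\qquad c=\mathcal O(n^2\chi\log(8\chi)).$$

This gives the bound $C_0n^6\chi^2\log^2(8\chi)$ for an absolute constant $C_0$.

If no such integer is given, try $\chi=1,2,4,\dots$. Stop each attempt after 16 times this bound, and check any output against (1). Each valid guess succeeds with probability at least $15/16$, while successive budgets grow by a factor between 4 and 8. The expected total therefore has the same order as the budget for the first valid guess.

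Finally, exchanging $x$ and $y$ turns (1) into LCP$(-M^{-1}q,M^{-1})$. Run the algorithm on both problems, alternating their operations. □

## 5. Positive-Definite Case

In this section, $v^TMv>0$ for all $v\ne0$; symmetry is not assumed. We fix an integer $\chi\ge\bar\chi(M)$, keep $\eta$ as in (7), and put

$$K=12n\chi^2.$$

We construct a deterministic linear procedure whose cost is polynomial in $n$ and $\log\chi$.

When an index $i$ is added to a set $S$, its *pivot* is the diagonal entry $(M/M_{SS})_{ii}$.

**Lemma 5.1.**

(i) If $C$ is a Schur complement of a principal submatrix of $M$, then $\|C\|\le2\chi\max_iC_{ii}$.

(ii) If $S$ is built one index at a time with all pivots at least $\sigma>0$, then $\|M_{SS}^{-1}\|\le2n\chi^2/\sigma$.

**Proof.** (i) Use $\chi(C)\le\chi$ with $\alpha=\{i\}$.

(ii) Adding $i$ to $S$ changes the inverse, padded with zeros, by $vw^T$ divided by the pivot. Here,

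$$v=(-M_{SS}^{-1}M_{Si},\,1),\qquad w^T=(-M_{iS}M_{SS}^{-1},\,1).$$

By Lemma 2.1, $\|v\|\le\chi$ and $\|w\|_1\le2\chi$. □

We use the fact that a linear complementarity problem with rational data and a positive-semidefinite matrix can be solved exactly in time polynomial in its length (Refs. 3 and 22). This covers BP$(q,N,a,u)$ for rational positive-definite $N$, rational $q$, and finite rational bounds, since that problem has such a formulation with the matrix $\begin{bmatrix}N&I\\-I&0\end{bmatrix}$.

The next lemma uses this fact only on data of short length, however badly $M$ is conditioned.

**Lemma 5.2.** Let $U$ be an index set, let $0\le\gamma\le1/2$, and let $1/\epsilon\ge K$ be an integer. Suppose that

$$-\gamma\le x_i\le1+\gamma\quad(i\in U),\qquad y=Mx+q,\qquad\rho=\|y_U\|>0.$$

With a number of operations polynomial in $n$, $\log\chi$, and $\log(1/\epsilon)$, we can find $x^+$, equal to $x$ outside $U$, such that $y^+=Mx^++q$ satisfies, for all $i\in U$,

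$$-\gamma-K\epsilon\le x_i^+\le1+\gamma+K\epsilon,\qquad|y_i^+|\le K\rho, \tag{12}$$

$$y_i^+>K\epsilon\rho\Rightarrow x_i^+\le K\epsilon,\qquad y_i^+<-K\epsilon\rho\Rightarrow x_i^+\ge1-K\epsilon. \tag{13}$$

The computation is linear in the sense of Section 3, with $x$ and $y$ regarded as nonconstant.

**Proof.** Build $R\subseteq U$ by adding indices with pivot at least $\rho$ for as long as possible. Put

$$V=U\setminus R,\qquad\hat M=M_{UU}/\rho,\qquad N=\mathscr P_R(\hat M).$$

The equation $e=\hat Md$ is equivalent to $(d_R,e_V)=N(e_R,d_V)$. Hence, $N$ is positive definite. By Lemmas 2.1 and 5.1, its entries are at most $2n\chi^2$ in absolute value, and $\|N_{VV}\|\le2\chi$.

Round the entries of $N$ to multiples of $\epsilon/(2n)$ and add $\epsilon I$. This gives a positive-definite matrix

$$\tilde N=N+\epsilon I+E,\qquad\|E\|_2\le\epsilon/2.$$

Let $\tilde M=\mathscr P_R(\tilde N)$, which is also positive definite. For $i\in U$, round the numbers

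$$y_i/\rho,\qquad-\gamma-x_i,\qquad1+\gamma-x_i$$

toward zero to multiples of $\epsilon$, obtaining $g_i$, $a_i$, and $u_i$. Then $\|g\|\le1$ and $-2\le a_i\le0\le u_i\le2$.

These roundings are done by bisection, with $\mathcal O(\log(2n\chi/\epsilon))$ sign tests each. No division by $\rho$ is needed, since the tests can be multiplied through by $\rho$. The rounded data are therefore constants, and they have short length.

Compute the solution $\tilde d$ of BP$(g,\tilde M,a,u)$, and put

$$\tilde e=\tilde M\tilde d,\qquad p=(\tilde e_R,\tilde d_V),$$

so that $\tilde Np=(\tilde d_R,\tilde e_V)$.

For the analysis, let $d^*$ solve BP$(g,\hat M,a,u)$, and put $e^*=\hat Md^*$ and $p^*=(e_R^*,d_V^*)$. Corollary 2.1(ii) gives $\|e^*\|\le\chi$, so $\|p^*\|_2\le2\chi\sqrt n$. The two box problems have the same vector and the same bounds. Thus, by (5),

$$0\ge(\tilde d-d^*)^T(\tilde e-e^*)=(p-p^*)^T(\tilde Np-Np^*)\ge(p-p^*)^T(\epsilon I+E)p.$$

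It follows that $(\epsilon/2)\|p\|_2^2\le(3\epsilon/2)\|p^*\|_2\|p\|_2$, and so

$$\|p\|_2\le6\chi\sqrt n.$$

Define $d$ and $e=\hat Md$ by $(e_R,d_V)=p$ and $(d_R,e_V)=Np$. Set $x_U^+=x_U+d$. This update is linear, because $p$ is a constant and

$$d_R=M_{RR}^{-1}(\rho p_R-M_{RV}p_V).$$

We have $y_U^+=y_U+\rho e$ and

$$\max\{\|d-\tilde d\|,\|e-\tilde e\|\}\le\|(\tilde N-N)p\|_2\le9\chi\sqrt n\,\epsilon. \tag{14}$$

Moreover, $e_V=N_{VR}p_R+N_{VV}\tilde d_V$ gives

$$\|e\|\le6\chi^2\sqrt n+4\chi\le K-1.$$

Together with (14) and $a\le\tilde d\le u$, this proves (12).

If $y_i^+>K\epsilon\rho$, then (14) gives $g_i+\tilde e_i>0$. Hence, $\tilde d_i=a_i$, and

$$x_i^+\le-\gamma+\epsilon+9\chi\sqrt n\,\epsilon\le K\epsilon.$$

The other half of (13) is symmetric. □

It remains to remove the tolerance on $y$ in (13). Set

$$h=\eta/n^2,\qquad\theta=h/(2K^2),\qquad G=2n^2\chi K,\qquad\epsilon=\theta/(KG^n). \tag{15}$$

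Then $1/\epsilon$ is an integer, and $\log(1/\epsilon)=\mathcal O(n\log(2n\chi))$. In the following algorithm, $y$ always denotes $Mx+q$.

**Algorithm 5.1.**

Step 0. Initialization. Set $x=0$, $U=\{1,\dots,n\}$, $S=\emptyset$, and $k=0$.

Step 1. Approximate Solution. If $U=\emptyset$ or $y_U=0$, return $x$. Otherwise, set $\rho=\|y_U\|$, and replace $x$ by the point $x^+$ of Lemma 5.2 with $\gamma=kh$. If now $\|y_U\|>\theta\rho$, go to Step 2. If not, go to Step 3.

Step 2. Freezing. Choose $j\in\{0,\dots,n-1\}$ such that no $|y_i|$ with $i\in U$ lies in $(\theta\rho G^{-j-1},\theta\rho G^{-j}]$. Remove from $U$ every $i$ with $|y_i|>\theta\rho G^{-j}$. Set $S=\emptyset$, increase $k$ by 1, and go to Step 1.

Step 3. Elimination. Add to $S$ an index of $U\setminus S$ with the largest pivot. Replace $x_S$ by $x_S-M_{SS}^{-1}y_S$. Increase $k$ by 1, and go to Step 1.

**Lemma 5.3.** Algorithm 5.1 is a linear procedure and returns an $\eta$-solution after at most $n^2$ iterations.

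**Proof.** Linearity follows from Lemma 5.2 and the form of Steps 2–3. An integer $j$ as in Step 2 exists, since at most $n-1$ of the numbers $|y_i|$ are at most $\theta\rho$. That step removes at least one index.

At the start of each iteration, $y_S=0$. Hence, each set $U$ is used for at most $|U|$ iterations, and there are at most $n^2$ iterations in all.

We show by induction that $\rho$ never increases, and that $-kh\le x_i\le1+kh$ for all $i$ at the start of iteration $k$. After Step 2, the first claim is clear, and the second follows from (12) and $K\epsilon\le h/2$.

Suppose that Step 3 is taken. For the set $S$ before its enlargement, put $V=U\setminus S$ and $C=M_{UU}/M_{SS}$. Consider the vector

$$r=y_V-M_{VS}M_{SS}^{-1}y_S.$$

Before Step 1, $\|r\|=\rho$, because $y_S=0$. After Step 1, $\|r\|\le2\chi\theta\rho\le\rho/2$. The change in $r$ is $Cd_V$, where $d$ is the change in $x_U$, and $\|d\|\le3$ by (12). So Lemma 5.1(i) gives

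$$\rho/2\le3\|C\|\le6\chi\max_iC_{ii}.$$

The new pivot is therefore at least $\rho/(12\chi)$. The earlier pivots of $S$ satisfy the same bound, since the earlier values of $\rho$ were no smaller.

By Lemma 5.1(ii), Step 3 moves $x$ by at most

$$24n\chi^3\theta\le K^2\theta=h/2.$$

By Lemma 2.1(ii), it leaves $\|y_U\|\le2\chi\theta\rho\le\rho$. This completes the induction.

Next, let $i$ be removed in Step 2, and let $\rho'$ be the norm of $y$ on the remaining set. At that moment,

$$|y_i|>K\epsilon\rho,\qquad|y_i|>G\rho'.$$

By the first inequality and (13), the index $i$ satisfies (6). The component $x_i$ never changes again, so it suffices to show that $y_i$ keeps its sign.

A later iteration changes $x$ only on its own set $U$, and it changes $y_U$ by at most $(K+1)\rho'$. Hence,

$$|\Delta y_i|=|M_{iU}M_{UU}^{-1}\Delta y_U|\le2\chi K\rho'.$$

The total change is at most $2n^2\chi K\rho'=G\rho'$, and the sign is preserved. At termination, $y_U=0$ and $kh\le\eta$, so all indices satisfy (6). □

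**Theorem 5.1.** Let $M$ be positive definite. For every $q$, LCP$(q,M)$ can be solved exactly by a deterministic algorithm with a number of operations polynomial in $n$ and $\log\bar\chi(M)$. If $M$ is symmetric, this number is polynomial in $n$ and $\log\chi(M)$. For rational data, all intermediate numbers have length polynomial in the length of the input. No bound on $\bar\chi(M)$ need be known.

**Proof.** Schur complements of $M$ are positive definite, and Lemma 2.1 applies to them. Given an integer $\chi\ge\bar\chi(M)$, the operation count follows from Theorem 3.1 and Lemmas 5.2–5.3. The symmetric case follows from Lemma 2.1(ii).

Now let the data be rational. The eliminations in Theorem 3.1 produce ratios of minors of $[M,q]$, which have polynomial length. Once the outcomes of the sign tests are fixed, each iteration of Algorithm 5.1 is an affine map of $(x,q)$. Its coefficients are formed from $M$, the inverses of two principal submatrices, and the vector $p$ of Lemma 5.2. They have length polynomial in $\log\chi$ and the input length.

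The same is true of a composition of $n^2$ such maps. It is therefore true of the pairs $(\lambda,\mu)$ and the roots $\tau_0$ in Theorem 3.1, and of the numbers in each run of Test$(\tau_0)$.

If no bound is given, try $\chi=2,4,16,\dots$, squaring each time. Abandon an attempt if it violates a bound proved above for valid guesses, and check any output against (1). The last guess has $\log\chi=\mathcal O(\log(2\bar\chi(M)))$. For rational data, this is polynomial in the input length by Cramer's rule. □

## 6. Separable Convex Quadratic Programs

Consider the problem

$$\min\ \tfrac12z^TWz+c^Tz\qquad\text{subject to}\qquad Az=b,\quad z\ge0, \tag{16}$$

where $A\in\mathbb Z^{m\times n}$, the vectors $b$ and $c$ are integral, and $W$ is diagonal with nonnegative integer entries. Let $\Delta$ be the maximum of 1 and the absolute values of the minors of $A$.

The eigenvalues of the matrices that arise from (16) depend on $W$. Their off-diagonal pivot blocks, however, are bounded in terms of $A$ alone.

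**Lemma 6.1.** If $M=A^TA+D$, where $D$ is diagonal with positive diagonal entries, then $\chi(M)\le n\Delta$.

**Proof.** Write $M=B^T\Omega B$, where $B=\begin{bmatrix}A\\I\end{bmatrix}$ and $\Omega=\operatorname{diag}(I,D)$. For $i\in\alpha$ and $j\notin\alpha$, let $\alpha'$ be $\alpha$ with $i$ replaced by $j$ in the same position. Cramer's rule and the Cauchy–Binet formula give

$$(M_{\alpha\alpha}^{-1}M_{\alpha j})_i=\frac{\sum_J\det\Omega_{JJ}\,\det B_{J\alpha}\,\det B_{J\alpha'}}{\sum_J\det\Omega_{JJ}\,(\det B_{J\alpha})^2},$$

where $J$ ranges over the row sets of size $|\alpha|$. The minors of $B$ are integers of absolute value at most $\Delta$. Hence, the quotient has absolute value at most $\Delta$. □

**Theorem 6.1.** There is a deterministic algorithm that finds an optimal solution of (16), or determines that none exists, with a number of operations polynomial in $m$, $n$, and $\log\Delta$. All intermediate numbers have length polynomial in the length of the input.

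**Proof.** For $t>0$, let $z(t)$ solve LCP$(q(t),M(t))$, where

$$M(t)=A^TA+tW+t^2I,\qquad q(t)=tc-A^Tb.$$

Put $\pi(t)=(b-Az(t))/t$. Then $(z,\pi)=(z(t),\pi(t))$ satisfies

$$z\ge0,\qquad s:=Wz+c-A^T\pi+tz\ge0,\qquad z^Ts=0,\qquad Az-b+t\pi=0. \tag{17}$$

For $t=0$, these are the optimality conditions of (16).

Let $H$ be 1 plus the sum of the absolute values of all coefficients of the entries of $[M(t),q(t)]$, viewed as polynomials in $t$. Put $t_0=1/(2H^n)$, which takes polynomially many operations to compute.

Each minor of $[M(t),q(t)]$ is an integer polynomial whose coefficients have absolute sum at most $H^n$. If it is not identically zero, its lowest-order term dominates on $(0,t_0]$. So every minor has constant sign on this interval.

By Theorem 5.1 and Lemma 6.1, we can compute $z(t_0)$ within the stated bounds. Let $\alpha$ be its support. The components of the complementary basic solution for $\alpha$ are, up to fixed signs, ratios of such minors. This solution therefore stays feasible, and

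$$z_\alpha(t)=-M_{\alpha\alpha}(t)^{-1}q_\alpha(t),\qquad z_{\bar\alpha}(t)=0,\qquad\text{for all }t\in(0,t_0].$$

Thus, $z(t)$ and $\pi(t)$ are rational functions of degree $\mathcal O(n)$ on this interval. We find their numerators and denominators by evaluating determinants at $\mathcal O(n)$ integers and interpolating. The lowest-order coefficients show whether the limits as $t\downarrow0$ exist, and give their values.

If both limits exist, they satisfy (17) with $t=0$, and the limit of $z(t)$ is optimal.

Conversely, suppose that (16) has an optimal solution $z^\circ$, with multipliers $\pi^\circ$ and $s^\circ$. Complementarity and $A(z-z^\circ)=-t\pi$ give

$$0\ge(z-z^\circ)^T(s-s^\circ)\ge t\,[z^T(z-z^\circ)+\pi^T(\pi-\pi^\circ)].$$

Hence, $\|(z(t),\pi(t))\|_2\le\|(z^\circ,\pi^\circ)\|_2$. These rational functions are then bounded near zero, so their limits exist. □

**Corollary 6.1.** Problem (16) is solvable in strongly polynomial time when the entries of $A$ have length polynomial in $m$ and $n$. This includes multicommodity flow problems with separable convex quadratic arc costs.

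**Proof.** By Hadamard's inequality, $\log\Delta$ is polynomial in $m$ and $n$. For multicommodity flows, introduce variables for the total flow and the unused capacity on each arc. The resulting matrix has entries $0,\pm1$. □

For general P-matrices, the bound in Theorem 4.1 is polynomial in $\chi(M)$ and requires randomization. Whether it can be achieved deterministically remains open. A bound polynomial in $n$ and $\log\chi(M)$, as in the symmetric positive-definite case, would give a polynomial number of operations for every P-matrix problem with rational data.
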